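# On Universal Conic Formats: Well-Conditioned Reformulation of All Tractable Polytopes Is Equivalent to NP ⊆ coNP/poly

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex problem in the ground-set format

$$\min_x\{c^tx \mid Ax-b\in C_Y,\ x\in P\}$$

can always be put in conic form if a cone may be invented for the occasion. We ask whether one tractable library of cones, fixed in advance, can serve for all tractable ground-sets $P$. A library is tractable if distances to its cones can be approximated by polynomial-size circuits. A family of polytopes is tractable if it admits polynomial-time linear optimization. The cost of a conic lift of $P$ is its size plus the logarithm of its condition number in the sense of Renegar.

We prove that some tractable library gives every tractable family of polytopes lifts of polynomial cost if and only if NP ⊆ coNP/poly, an inclusion that would collapse the polynomial hierarchy. If the inclusion fails, then for each $\varepsilon\in(0,1/6)$ a single tractable family of centrally symmetric polytopes in $\mathbb R^n$ defeats every tractable library, even when the lift need only be accurate to a factor $n^{1/6-\varepsilon}$. The condition number cannot be omitted from these statements. Unconditionally, there is a tractable library that gives every tractable family exact lifts of polynomial size, with condition numbers that are at most doubly exponential.

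*Key words:* condition number; convex optimization; conic optimization; ground-set model; extended formulation; list decoding

## 1. Introduction.

Renegar's theory of conditioning [21, 22] concerns problems of the form

$$(CP_d)\qquad \min_\xi\{c^t\xi \mid A\xi-b\in C_Y,\ \xi\in C_X\}, \tag{1}$$

in which the closed convex cones $C_X,C_Y$ are fixed and the data are $d=(A,b,c)$. Let $\rho_P(d)$ be the distance from $d$ to the instances that are primal infeasible, and let $\rho_D(d)$ be the distance to those that are dual infeasible. The condition number is

$$C(d):=\frac{\|d\|}{\min\{\rho_P(d),\rho_D(d)\}}. \tag{2}$$

In complexity bounds for interior-point and ellipsoid methods, $\log C(d)$ takes the place of the bit length of the data (Renegar [22], Freund and Vera [13]).

Freund and Ordóñez [12] carried this theory over to the ground-set model

$$(GP_d)\qquad \min_x\{c^tx \mid Ax-b\in C_Y,\ x\in P\}, \tag{3}$$

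where $P$ is an arbitrary closed convex set. Their reason was that a problem has no canonical conversion to the form (1), and that different conversions can have very different condition numbers (see also [20]).

This leaves open whether a *good* conversion always exists. Homogenizing $P$ does not answer the question, because it introduces a new cone, with its own algorithm, for each problem. A standard form is useful because its cones are chosen once. So we ask:

*Is there a fixed, computationally tractable library of cones over which every tractable ground-set has a small and well-conditioned formulation?*

If there were, the ground-set model would be only a convenience, and one conic solver would suffice in principle. We answer the question for polyhedral ground-sets. The *cost* of a formulation is its size plus the logarithm of its condition number. With the definitions of §2, the results are these.

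1. Unless NP ⊆ coNP/poly, no tractable library gives all tractable families of polytopes formulations of polynomial cost. One family is hard for all libraries, and it remains hard under approximation by a factor $n^{1/6-\varepsilon}$ (Theorem 2.1).
2. The hypothesis is necessary. If NP ⊆ coNP/poly, such a library exists and the formulations are exact (Theorem 2.2).
3. Size alone is no obstruction. Unconditionally, one tractable library gives all tractable families exact formulations of polynomial size, if doubly exponential condition numbers are permitted (Theorem 2.3).

Conic lifts have been studied extensively since Yannakakis [28] and Gouveia, Parrilo, and Thomas [14]; see the survey [9]. The strongest lower bounds concern particular cones. The matching polytope has no small linear lift (Rothvoss [23]) and, by a recent preprint, no small semidefinite lift [18]. Some convex semialgebraic sets have no semidefinite lift at all (Scheiderer [26]), and the preprint [19] obtains this for hyperbolicity cones. Saunderson [24] treats products of cones with short chains of faces. Each of these results leaves room for a better tractable cone.

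The counting bounds of Brown, Pashkovich, and Tunçel [6] cover broad classes of cones, but do not supply optimization algorithms for the hard polytopes. In the other direction, the completely positive cone gives small lifts to a very wide class of 0/1 polytopes [10], but it is NP-hard to optimize over. The models in [4, 27] capture polynomial-time problems by changing the notion of formulation. We know of no earlier lower bound for lifts of tractable sets that covers all tractable cones. Unlike the lower bounds just cited, ours is conditional, and Theorem 2.2 shows that removing the condition would separate NP from coNP/poly.

It is tempting to argue that a formulation certifies convexity, which is hard to recognize [3]. That argument is incomplete, since one must also check that the formulation describes the intended set. We construct ground-sets for which a few random checks are enough. To a satisfiability instance we attach a collection of points and a collection of inequalities, both easy to sample. If the instance is unsatisfiable, a tractable polytope contains all the points and satisfies all the inequalities. If it is satisfiable, the two collections are perfectly matched into violating pairs, so no set passes most checks of both kinds. A formulation therefore refutes the instance, and its condition number bounds the length of the refutation.

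Several tools come from complexity theory. The encoding of satisfiability by a polynomial identity follows square span programs [7]. Splitting a witness into random additive shares is as in [5], and expressing a test as an inner product is as in [1]. Dobzinski and Vondrák [8] used list decoding to evaluate functions that hide a witness. Our use of it, on a polytope and on its polar in turn, rests on the decoder of [16, 17].

The definitions and main theorems are in §2. We build the hard ground-sets in §3, prove the lower bound in §4, and construct universal cones in §5. Section 6 discusses what remains open. Results quoted from the literature are stated in the appendix.

**Notation and conventions.** Unmarked norms are Euclidean norms or the associated operator norms, and $\|d\|:=\max\{\|A\|,\|b\|,\|c\|\}$. The unit ball is $\mathbb B$, and $K^*$ is the positive dual of a cone $K$. The dual of (1) is

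$$\max_\eta\{b^t\eta\mid c-A^t\eta\in C_X^*,\ \eta\in C_Y^*\}.$$

We put $C(d)=\infty$ if the denominator in (2) vanishes. Running times refer to the bit model. Polynomial time *with advice* means computation by polynomial-size circuits. A nondeterministic circuit accepts an input if some setting of its auxiliary inputs makes it output 1. The inclusion NP ⊆ coNP/poly says that every language in coNP has nondeterministic circuits of polynomial size. It implies that the polynomial hierarchy collapses to its third level (Yap [29]).

## 2. Conic formats and the cost of a formulation.

### 2.1. Formats.

**Definition 2.1.** A *conic format* $\mathcal K$ assigns to every nonempty binary string $\sigma$ a nonempty closed convex cone $K_\sigma\subseteq\mathbb R^{N(\sigma)}$, where $1\le N(\sigma)\le|\sigma|$. It is *tractable* if, given $\sigma$, a rational vector $z$, and a rational $\delta>0$, one can compute $N(\sigma)$ and approximate $\operatorname{dist}(z,K_\sigma)$ to within $\delta$ in polynomial time with advice. It is *uniformly tractable* if no advice is needed.

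The string $\sigma$ is the name of the cone, and malformed strings may be taken to name $\mathbb R$. A format may consist of one sequence of cones, or it may have exponentially many cones of each size.

Cones with a polynomial-time weak membership test and an explicit interior ball are tractable (Proposition A.3), and products preserve tractability. Thus the products of coordinate subspaces, orthants, and second-order, semidefinite, and exponential cones form a uniformly tractable format. Distances to dual cones are also available, because Moreau's decomposition gives

$$\operatorname{dist}(z,K^*)^2=\|z\|^2-\operatorname{dist}(-z,K)^2. \tag{4}$$

### 2.2. Ground-sets.

**Definition 2.2.** A *tractable family* consists of a set $\Pi$ of strings and a rational polytope $P_\pi\supseteq\mathbb B$ for each $\pi\in\Pi$, subject to two conditions.

1. The dimension of $P_\pi$ and the encoding lengths of its vertices are polynomially bounded in $|\pi|$.
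2. One polynomial-time algorithm, given $\pi\in\Pi$ and a rational $c$, returns a vertex of $P_\pi$ that maximizes $c^tx$.

The inclusion $P_\pi\supseteq\mathbb B$ is a normalization. Nothing is required of the algorithm when $\pi\notin\Pi$. This is the usual situation in convex optimization, where the modeler vouches for the convexity of the input. A format, in contrast, belongs to the solver, and every name in it must denote a convex cone.

### 2.3. Formulations and their condition numbers.

**Definition 2.3.** Let $\mathbb B\subseteq P\subseteq\mathbb R^n$ be a polytope and let $\alpha\ge1$. An *$\alpha$-formulation* of $P$ in $\mathcal K$ is a tuple $F=(\sigma,\sigma',A,b,E)$, with real data and $\|E\|\le1$, such that

$$P\subseteq\{E\xi\mid A\xi-b\in C_Y,\ \xi\in C_X\}\subseteq\alpha P, \tag{5}$$

where $C_X:=K_\sigma$ and $C_Y:=K_{\sigma'}$. It is *exact* if $\alpha=1$. Its size, condition number, and cost are

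$$\operatorname{size}(F):=|\sigma|+|\sigma'|,\qquad C(F):=C(A,b,0),$$

$$\operatorname{cost}(F):=\operatorname{size}(F)+\log_2C(F).$$

The bound on $E$ holds for coordinate projections, and it can always be arranged by rescaling $\xi$ and $b$. We do not require that $F$ be computable from $P$.

A formulation replaces the minimization of $c^tx$ over $P$ by the instance $(A,b,E^tc)$ of (1). The next proposition shows that $C(F)$ is the condition number that these instances actually have.

**Proposition 2.1.** *We have $C(F)\ge1$. For every $c$ with $\|c\|\le\max\{\|A\|,\|b\|\}$,*

$$C(F)=\max\{C(A,b,E^tc),\ C(A,b,-E^tc)\}.$$

*Proof.* By (5), $C_X\ne\{0\}$, so Proposition A.1(a) applies. It gives $\rho_D(A,b,0)\le\|A\|$, and hence $C(F)\ge1$. For each $\xi$, one of $\pm c^tE\xi$ is nonpositive. The same formula therefore shows that $\rho_D(A,b,0)$ is the smaller of the two numbers $\rho_D(A,b,\pm E^tc)$. All three instances have the same norm and the same $\rho_P$. □

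### 2.4. Main results.

An instance $\varphi$ of positive one-in-three satisfiability is a collection of three-element subsets of $\{1,\dots,k\}$, written as a string of $\binom k3$ bits. It is *satisfiable* if some vector in $\{0,1\}^k$ has exactly one entry equal to 1 in each of these subsets. Deciding this is NP-complete (Schaefer [25]).

**Theorem 2.1.** *Fix $\varepsilon\in(0,1/6)$. There is a tractable family of centrally symmetric polytopes*

$$\mathbb B\subseteq P_\varphi\subseteq n\mathbb B\subseteq\mathbb R^n,$$

*indexed by the unsatisfiable instances with $k\ge k_0(\varepsilon)$ variables, where $n=n(k)$ is polynomially bounded, that has the following property.*

*Let $\mathcal K$ be a tractable format and let $L\ge n$ be an integer. Suppose that every $P_\varphi$ with $k$ variables has an $n^{1/6-\varepsilon}$-formulation in $\mathcal K$ of cost at most $L$. Then a nondeterministic circuit of size $L^{O(1)}$ accepts exactly the unsatisfiable instances with $k$ variables. The implied constant depends only on $\mathcal K$ and $\varepsilon$.*

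**Theorem 2.2.** *For each $\varepsilon\in(0,1/6)$, the following are equivalent.*

(a) *There is a tractable format in which every tractable family has exact formulations of polynomial cost.*

(b) *There is a tractable format in which every tractable family of centrally symmetric polytopes $\mathbb B\subseteq P\subseteq n\mathbb B\subseteq\mathbb R^n$ has $n^{1/6-\varepsilon}$-formulations of polynomial cost.*

(c) NP ⊆ coNP/poly.

**Theorem 2.3.** *There is a uniformly tractable format of polyhedral cones in which every tractable family has exact formulations $F_\pi$ with*

$$\operatorname{size}(F_\pi)\le\operatorname{poly}(|\pi|),\qquad \log_2C(F_\pi)\le2^{\operatorname{poly}(|\pi|)}.$$

In these statements the polynomials may depend on the family. Theorem 2.1 is proved in §4, and the other two theorems in §5.

The sets $P_\varphi$ cause no difficulty in the ground-set model. For $\|c\|\le1$, minimizing $c^tx$ over $P_\varphi$ is the instance $d=(0,-1,c)$ of (3) with $C_Y=\mathbb R_+$. Here $\rho_P(d)=1$ and $\rho_D(d)=\infty$, so the condition number of [12] equals 1. For rational $c$, the problem is solved exactly in polynomial time.

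## 3. The hard ground-sets.

We describe the construction and state its two properties. The proofs are at the end of the section.

### 3.1. Points and inequalities.

Let $p$ be the least prime greater than $k^{\lceil1/\varepsilon\rceil}$. It is at most $2k^{\lceil1/\varepsilon\rceil}$ and can be found in time polynomial in $k$. Put

$$n:=p^3,\qquad D:=2k,\qquad \ell:=\lceil\log_2n\rceil,$$

$$R:=Dp\lceil\sqrt p\,\rceil,\qquad T:=D\ell R,\qquad \Theta:=\frac{p^2-p}2.$$

We have $n^{1/6-\varepsilon}T\le8k^2\ell p^{2-3\varepsilon}\le8\ell p^{2-\varepsilon}$. Hence there is $k_0\ge3$ such that

$$n^{1/6-\varepsilon}\,T\le\Theta\qquad\text{for all }k\ge k_0. \tag{6}$$

We assume $k\ge k_0$ from now on.

Let $\mathcal V$ be the vector space of pairs $f=(V,W)$ of univariate polynomials over $\mathbb F_p$ with $\deg V\le k$ and $\deg W\le D$. Let $\mathcal A_\varphi\subseteq\mathcal V$ be the affine subspace defined by

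$$W(i)=V(i)\quad(1\le i\le k),$$

$$V(i)+V(j)+V(l)=1\quad(\{i,j,l\}\in\varphi). \tag{7}$$

It contains the constant pair $f_0:=(1/3,1/3)$. Write $\mathcal A_\varphi=f_0+\mathcal L_\varphi$, where $\mathcal L_\varphi$ is a linear subspace.

Index the coordinates of $\mathbb R^n$ by pairs $(r,v)\in\mathbb F_p\times\mathbb F_p^2$. For $f\in\mathcal V$, let $x_f\in\{0,1\}^n$ be the indicator vector of the graph $\{(r,f(r))\mid r\in\mathbb F_p\}$. Thus $\|x_f\|=\sqrt p$.

Let $\Gamma:=\{(u,u^2)\mid u\in\mathbb F_p\}$. Define the $n\times n$ integer matrix $H$ by

$$H_{(r,v),(r',v')}:=\begin{cases}p-1,&r=r',\ v-v'\in\Gamma,\\ -1,&r=r',\ v-v'\notin\Gamma,\\ 0,&r\ne r',\end{cases}$$

and put $y_g:=Hx_g$ for $g\in\mathcal V$. Then

$$x_f^ty_g=p\cdot\#\{r\in\mathbb F_p\mid f(r)-g(r)\in\Gamma\}-p. \tag{8}$$

The points mentioned in the introduction are the $y_g$ with $g\in\mathcal L_\varphi$. The inequalities have normals $x_f$ with $f\in\mathcal A_\varphi$.

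**Proposition 3.1.**

(a) *If $\varphi$ is unsatisfiable, then $|x_f^ty_g|\le pD$ for all $f\in\mathcal A_\varphi$ and $g\in\mathcal L_\varphi$.*

(b) *If $\varphi$ is satisfiable, there is $f^*\in\mathcal A_\varphi$ such that $x_{f^*+g}^t\,y_g=2\Theta$ for all $g\in\mathcal L_\varphi$.*

### 3.2. A tractable polytope between them.

As a polyhedral substitute for the unit ball, we use

$$B_0:=\Big\{z\in\mathbb R^n\ \Big|\ \sum_{i\in I}|z_i|\le\big\lceil\sqrt{|I|}\,\big\rceil\text{ for every set }I\text{ of coordinates}\Big\}.$$

We adjoin the points to a multiple of $B_0$, and then impose the inequalities:

$$U_\varphi:=\operatorname{conv}\big(RB_0\cup\{\pm y_g\mid g\in\mathcal L_\varphi\}\big), \tag{9}$$

$$P_\varphi:=\{z\in U_\varphi\mid |x_f^tz|\le T\text{ for all }f\in\mathcal A_\varphi\}. \tag{10}$$

**Proposition 3.2.** *The polytopes $P_\varphi$ with $\varphi$ unsatisfiable form a tractable family. Each is centrally symmetric, satisfies $\mathbb B\subseteq P_\varphi\subseteq n\mathbb B$, and contains $y_g$ for every $g\in\mathcal L_\varphi$.*

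The proof uses two lemmas.

**Lemma 3.1.** *We have $\|H\|=p^{3/2}$ and $\mathbb B\subseteq B_0\subseteq\ell\mathbb B$.*

**Lemma 3.2.** *Given a rational $\omega\in\mathbb R^n$ with $\|\omega\|\le1$, one can list all $f\in\mathcal V$ with $|\omega^tx_f|>D$ in polynomial time.*

*Proof of Proposition 3.1.* Suppose that $(V,W)\in\mathcal A_\varphi$ and $W=V^2$. By (7), each of $V(1),\dots,V(k)$ equals its own square, so it is 0 or 1. Since $p>3$, these values satisfy $\varphi$.

Now let $\varphi$ be unsatisfiable, and write $f-g=(V,W)\in\mathcal A_\varphi$. The polynomial $W-V^2$ is nonzero and has degree at most $D$. The count in (8) is the number of its roots in $\mathbb F_p$, which proves (a).

If $\varphi$ is satisfiable, choose $V$ of degree less than $k$ that interpolates a satisfying vector. Then $f^*:=(V,V^2)$ belongs to $\mathcal A_\varphi$, and $f^*(r)\in\Gamma$ for every $r$. Now (8) gives (b). □

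*Proof of Lemma 3.1.* Each diagonal block of $H$ is convolution on $\mathbb F_p^2$ with $p\mathbf 1_\Gamma-1$, so the characters form an orthogonal basis of eigenvectors. The trivial character has eigenvalue $p^2-p^2=0$. The other eigenvalues are

$$p\sum_{u\in\mathbb F_p}\exp\big(2\pi i(a_1u+a_2u^2)/p\big),\qquad(a_1,a_2)\ne(0,0).$$

The sum vanishes if $a_2=0$. Otherwise it is a Gauss sum of modulus $\sqrt p$. This gives the norm of $H$.

The Cauchy–Schwarz inequality gives $\mathbb B\subseteq B_0$. If $z\in B_0$, its $j$th largest entry in absolute value is at most $\lceil\sqrt j\,\rceil/j\le2/\sqrt j$. Hence $\|z\|^2\le4(1+\ln n)\le\ell^2$, the last inequality holding because $n\ge125$. □

*Proof of Lemma 3.2.* Choose $\iota\in\mathbb F_{p^2}\setminus\mathbb F_p$ and identify $(v_1,v_2)$ with $v_1+\iota v_2$. A pair $f=(V,W)$ becomes the polynomial $V+\iota W$ over $\mathbb F_{p^2}$, which has degree at most $D$.

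Assign the multiplicity $\mu(r,v):=\lfloor p|\omega(r,v)|\rfloor$ when $r\in\mathbb F_p$, and zero otherwise. Then

$$\sum\mu(\mu+1)\le2\sum\mu^2\le2p^2.$$

If $|\omega^tx_f|>D$, then, since $D\ge4$,

$$\sum_r\mu(r,f(r))>p(D-1)\ge p\sqrt{2D}\ge\Big(D\sum\mu(\mu+1)\Big)^{1/2}.$$

Proposition A.4 produces a list that contains every such $f$. We discard its other members. □

*Proof of Proposition 3.2.* Symmetry is clear. Proposition 3.1(a) and $pD\le T$ show that $y_g\in P_\varphi$ for $g\in\mathcal L_\varphi$. Since $R\ge1$ and $T\ge\sqrt p$, we have $\mathbb B\subseteq P_\varphi$. Lemma 3.1 and (6) give $\|y_g\|\le p^2$ and $\ell R\le T\le p^2$, so $U_\varphi\subseteq n\mathbb B$.

By Proposition A.2(a), applied successively to $B_0$, $U_\varphi$, and $P_\varphi$, the vertices and facets of all three have polynomial encoding length. We give the algorithm in two steps.

*Step 1: Optimization over $U_\varphi$.* Sorting solves the separation problem for $B_0$. For rational $c\ne0$, we can therefore compute

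$$z_0:=\max\{c^tz\mid z\in RB_0\}\ge R\|c\|$$

together with a maximizer. Put $\omega:=DH^tc/z_0$. Since $R\ge D\|H\|$, we have $\|\omega\|\le1$. Also $\omega^tx_g=D\,c^ty_g/z_0$. Lemma 3.2 thus lists every $g$ with $|c^ty_g|>z_0$. We keep those in $\mathcal L_\varphi$ and compare the corresponding points $\pm y_g$ with the maximizer over $RB_0$. This step is valid whether or not $\varphi$ is satisfiable.

*Step 2: Separation for $P_\varphi$.* Let $z$ be rational. By Step 1 and Proposition A.2(b), we can either separate $z$ from $U_\varphi$ or establish that $z\in U_\varphi$. In the second case, use Proposition A.2(c) to write $z$ as a convex combination of at most $n+1$ vertices of $U_\varphi$. For each of these vertices $v$ with $\|v\|\le\ell R$, apply Lemma 3.2 to $v/(\ell R)$. This lists every $f$ with $|x_f^tv|>T$.

Suppose that $|x_f^tz|>T$ for some $f\in\mathcal A_\varphi$. Then $|x_f^tv|>T$ for one of the vertices $v$ in the combination. Because $\varphi$ is unsatisfiable, Proposition 3.1(a) shows that $v$ is not one of the points $\pm y_g$ in (9). Hence $v\in RB_0$, so $\|v\|\le\ell R$ and $f$ has been listed.

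It therefore suffices to test $z$ against the listed elements of $\mathcal A_\varphi$. This solves the separation problem in polynomial time, and Proposition A.2(b) converts it into an optimization algorithm. □

## 4. From well-conditioned formulations to short refutations.

In this section we prove Theorem 2.1. A primal solution will show that a formulation contains a point $y_g$, and a dual solution will show that it satisfies an inequality with normal $x_f$. The condition number bounds both solutions, which allows us to round them.

Fix $\mathcal K$, $k$, and $L\ge n$, and put

$$M:=2^{L+2}p^2,\qquad\delta:=\frac1{5M},\qquad\beta:=\lceil\log_2(10LM^2)\rceil=O(L).$$

A number is *short* if it is an integer multiple of $2^{-\beta}$ and has absolute value at most $M$. A vector or matrix is short if its entries are.

A *sketch* is a tuple $S=(\sigma,\sigma',\hat A,\hat b,\hat E)$ with $|\sigma|+|\sigma'|\le L$ and with short data of the dimensions required in (5). A sketch need not be a formulation of anything. As before, $C_X=K_\sigma$ and $C_Y=K_{\sigma'}$.

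**Definition 4.1.** A *primal witness* for $g\in\mathcal V$ is a vector $\xi$ such that, with $w:=\hat A\xi-\hat b$,

$$\begin{gathered}\|\xi\|,\|w\|\le M,\qquad\|\hat E\xi-y_g\|\le\delta,\\ \operatorname{dist}(\xi,C_X)\le\delta,\qquad\operatorname{dist}(w,C_Y)\le\delta.\end{gathered} \tag{11}$$

A *dual witness* for $f\in\mathcal V$ is a vector $\eta$ such that, with $s:=-\hat E^tx_f-\hat A^t\eta$,

$$\begin{gathered}\|\eta\|,\|s\|\le M,\qquad-\hat b^t\eta\le\Theta+1,\\ \operatorname{dist}(\eta,C_Y^*)\le\delta,\qquad\operatorname{dist}(s,C_X^*)\le\delta.\end{gathered} \tag{12}$$

A witness is *strict* if its two distances to cones are at most $\delta/2$.

**Lemma 4.1.** *Let $\varphi$ be unsatisfiable, and suppose that $P_\varphi$ has an $n^{1/6-\varepsilon}$-formulation of cost at most $L$. Then one sketch has a short strict primal witness for every $g\in\mathcal L_\varphi$ and a short strict dual witness for every $f\in\mathcal A_\varphi$.*

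**Lemma 4.2.** *Let $\varphi$ be satisfiable and let $S$ be any sketch. Choose $f\in\mathcal A_\varphi$ and $g\in\mathcal L_\varphi$ independently and uniformly. The probability that $S$ has both a dual witness for $f$ and a primal witness for $g$ is at most $1/4$.*

*Proof of Lemma 4.1.* Let $F=(\sigma,\sigma',A,b,E)$ be the formulation and put $d:=(A,b,0)$. The middle set in (5) is not a cone, so $d\ne0$. Multiplying $(A,b)$ by a positive scalar changes neither that set nor $C(F)$. We may therefore assume that $\|d\|=1$. Then

$$\rho_P(d)\ge2^{-L},\qquad\rho_D(d)\ge2^{-L}.$$

Let $g\in\mathcal L_\varphi$. Since $y_g\in P_\varphi$, there is a feasible $\xi$ with $E\xi=y_g$. Proposition A.1(b) gives $\|\xi\|\le2^L\le M/4$. Consequently $\|A\xi-b\|\le M/2$.

Let $f\in\mathcal A_\varphi$, and consider the instance $(A,b,-E^tx_f)$ of (1). Its distance to primal infeasibility is $\rho_P(d)$. By (5), (6), and (10), its optimal value is finite and at least $-\Theta$. Proposition A.1(c) gives $\eta\in C_Y^*$ with

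$$-E^tx_f-A^t\eta\in C_X^*,\qquad-b^t\eta\le\Theta,$$

$$\|\eta\|\le2^L\max\{\sqrt p,\Theta\}\le M/4.$$

Consequently $\|E^tx_f+A^t\eta\|\le\sqrt p+M/4\le M/2$.

Round the entries of $A,b,E$ toward zero to multiples of $2^{-\beta}$. This defines a sketch that does not depend on $f$ or $g$. Round each $\xi$ and $\eta$ in the same way. All dimensions are at most $L$, so each of these vectors and matrices moves by at most $L2^{-\beta}$ in norm. Each of

$$A\xi-b,\qquad E\xi,\qquad E^tx_f+A^t\eta,\qquad b^t\eta$$

then moves by at most $ML2^{-\beta}\le\delta/2$. The rounded vectors are therefore short strict witnesses. □

*Proof of Lemma 4.2.* Let $u,v$ have norm at most $M$ and lie within $\delta$ of $K$ and $K^*$, respectively. Let $u',v'$ be their projections onto these cones. Then $\|u'\|\le M$, and

$$u^tv=(u-u')^tv+(u')^t(v-v')+(u')^tv'\ge-2M\delta.$$

Suppose that $\xi$ is a primal witness for $g$ and $\eta$ is a dual witness for $f$. The last inequality gives

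$$x_f^t\hat E\xi=-s^t\xi-\eta^tw-\hat b^t\eta\le4M\delta+\Theta+1,$$

and so

$$x_f^ty_g\le\Theta+1+(4M+\sqrt p)\delta\le\Theta+2<2\Theta.$$

Take $f^*$ from Proposition 3.1(b). It follows that for no $g\in\mathcal L_\varphi$ does $S$ have both a primal witness for $g$ and a dual witness for $f^*+g$.

Let $\theta_1$ be the fraction of $\mathcal L_\varphi$ with primal witnesses, and $\theta_2$ the fraction of $\mathcal A_\varphi$ with dual witnesses. The map $g\mapsto f^*+g$ is a bijection from $\mathcal L_\varphi$ to $\mathcal A_\varphi$, so $\theta_1+\theta_2\le1$. Hence $\theta_1\theta_2\le1/4$. □

*Proof of Theorem 2.1.* We use the family of Proposition 3.2.

We first fix the random checks by a union bound, in the manner of Adleman [2]. There is an integer $J=O(L^3)$ such that the number of pairs $(\varphi,S)$ is at most $2^J$. For each $\varphi$, a fixed Gaussian elimination procedure computes a linear surjection $\Psi_\varphi:\mathcal V\to\mathcal L_\varphi$. Draw $u_1,u_1',\dots,u_J,u_J'$ independently and uniformly from $\mathcal V$, and put

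$$g_j:=\Psi_\varphi u_j,\qquad f_j:=f_0+\Psi_\varphi u_j'.$$

Say that $(\varphi,S)$ *passes* if $S$ has primal witnesses for all the $g_j$ and dual witnesses for all the $f_j$. By Lemma 4.2, the probability that some pair with satisfiable $\varphi$ passes is at most $2^J4^{-J}<1$. Fix $u_1,u_1',\dots,u_J,u_J'$ so that no such pair passes.

These vectors and the advice for $\mathcal K$ are built into the circuit. On input $\varphi$, the circuit computes the $f_j$ and $g_j$, guesses a sketch and $2J$ short vectors, and checks (11) and (12). It approximates each distance to a cone to within $\delta/4$, using (4) for dual cones, and requires the approximation to be at most $3\delta/4$. It checks the remaining inequalities exactly. Thus it accepts all short strict witnesses, and every vector it accepts is a witness. All numbers involved have length polynomial in $L$, so the circuit has size $L^{O(1)}$.

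By Lemma 4.1, every unsatisfiable instance is accepted. By the choice of the $u_j$ and $u_j'$, no satisfiable instance is accepted. □

## 5. Universal cones.

Theorems 2.2 and 2.3 rest on two lemmas. The first places exponentially many polytopes in one cone, as sections through its interior, so that a membership test consults only one of them.

Let $m\ge n\ge1$ and $0<\lambda\le1$. For each $a\in\{-1,1\}^m$, let $Q_a\subseteq\mathbb R^n$ be a polytope that contains the signed unit vectors $\pm e_i$. Its gauge $\gamma_a(x):=\inf\{\theta>0\mid x\in\theta Q_a\}$ then satisfies $\gamma_a(x)\le\|x\|_1$. Define the polyhedral cone

$$K:=\left\{(x,u,\tau)\in\mathbb R^n\times\mathbb R^m\times\mathbb R\ \middle|\ \begin{array}{l}\|x\|_1\le\tau,\quad\|u\|_\infty\le\tau,\\ \lambda\gamma_a(x)\le m\tau-a^tu\ \text{ for all }a\end{array}\right\}. \tag{13}$$

We use the convention $\operatorname{sign}0=1$.

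**Lemma 5.1.**

(a) *A point with $\|x\|_1\le\tau$ and $\|u\|_\infty\le\tau$ belongs to $K$ if and only if*

$$\lambda\gamma_{\operatorname{sign}u}(x)\le\Delta:=m\tau-\|u\|_1. \tag{14}$$

(b) *The cone $K$ contains the ball of radius $1/(3m)$ about $(0,0,1)$.*

(c) *Suppose that $\Lambda\ge2$ and that $\|x\|_1\le\Lambda$ on $Q_a$. Then*

$$Q_a=\{x\in\mathbb R^n\mid(x,\ (\Lambda-\lambda/m)a,\ \Lambda)\in K\}.$$

*This exact formulation, with $C_X=\mathbb R^n$, $C_Y=K$, and $E=I$, has $C(F)\le6m^2\Lambda/\lambda$.*

The second lemma describes a tractable polytope by a finite object whose correctness is a coNP property.

A *program* in dimension $n$ consists of an integer $\nu\ge n$, written in unary, and a Boolean circuit $\Omega$, written as a list of all its inputs and gates. The circuit takes an integer vector $c\in\mathbb Z^n$ with $\|c\|_\infty\le2^{19\nu^3}$. It returns a vector $\Omega(c)\in\mathbb Q^n$ of encoding length at most $\nu$, and malformed outputs are read as zero. Let $Q(\Omega)$ be the convex hull of all outputs and the vectors $\pm e_i$. The program is *consistent* if

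$$c^t\Omega(c)\ge c^t\Omega(c')\qquad\text{for all admissible }c,c'. \tag{15}$$

**Lemma 5.2.**

(a) *Given a consistent program, one can decide membership in $Q(\Omega)$ in polynomial time.*

(b) *In a tractable family, each $P_\pi$ equals $Q(\Omega)$ for a consistent program of length polynomial in $|\pi|$.*

*Proof of Lemma 5.1.* If $a\ne\operatorname{sign}u$, then $a_iu_i\le0$ for some $i$. In that case

$$m\tau-a^tu\ge\tau\ge\|x\|_1\ge\lambda\gamma_a(x),$$

so the constraint for $a$ holds automatically. This proves (a).

On the ball in (b) we have $\|x\|_1\le1/3$, $\|u\|_1\le1/3$, and $\tau\ge2/3$. Thus $\Delta\ge1/3$, and (14) holds.

At a point of the section in (c), we have $\operatorname{sign}u=a$ and $\Delta=\lambda$. So (14) reads $\gamma_a(x)\le1$, which proves the identity.

The data of this formulation are $Ax=(x,0,0)$ and $-b=(0,(\Lambda-\lambda/m)a,\Lambda)$. Hence $d=(A,b,0)$ has norm at most $\Lambda\sqrt{m+1}\le2m\Lambda$. Put $r:=\lambda/(3m)$. Every point $(x,u,\tau)$ within distance $r$ of $-b$ satisfies

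$$\|x\|_1\le\lambda/3\le\tau,\qquad\|u\|_\infty\le\Lambda-2r\le\tau,\qquad\Delta\ge\lambda-2mr=\lambda/3,$$

and therefore lies in $K$. Thus $x=0$ stays feasible under every data perturbation of norm at most $r$, and $\rho_P(d)\ge r$.

Finally, if $\|x\|=1$ and $(x',u,\tau)\in K$, then $\tau\ge\|x'\|$, so

$$\|x-x'\|^2+\tau^2\ge(1-\|x'\|)^2+\|x'\|^2\ge\tfrac12.$$

Proposition A.1(a) gives $\rho_D(d)\ge1/\sqrt2>r$. Hence $C(F)\le2m\Lambda/r=6m^2\Lambda/\lambda$. □

*Proof of Lemma 5.2.* Let $v,v'\in\mathbb Q^n$ have encoding length at most $\nu$. Clearing denominators turns $v-v'$ into an integer vector whose $\ell_1$-norm is less than $2^{5\nu}$. Apply Proposition A.5 with $N=2^{5\nu}$. Since $4n^3+5\nu n(n+2)\le19\nu^3$, it replaces any rational $c$ by an admissible $\bar c$ such that

$$c^tv\ge c^tv'\iff\bar c^{\,t}v\ge\bar c^{\,t}v'\qquad\text{for all such }v,v'. \tag{16}$$

For (a), conditions (15) and (16) show that $\Omega(\bar c)$ maximizes $c^tx$ among all outputs. Comparing it with the vectors $\pm e_i$ solves the optimization problem for $Q(\Omega)$. Proposition A.2(b) then gives a membership test.

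For (b), let $\nu$ bound the dimension and the vertex encoding lengths of $P_\pi$. Convert the optimization algorithm, with $\pi$ fixed, into a circuit on admissible inputs. This is a consistent program of polynomial length, and its outputs are vertices of $P_\pi$. Each vertex is the unique maximizer of some rational $c$. By (16) it is also the unique maximizer of $\bar c$, so it occurs as an output. Since $\pm e_i\in P_\pi$, we obtain $Q(\Omega)=P_\pi$. □

In both of the following proofs, the format consists of the spaces $\mathbb R^n$ and one cone $K_{n,m}$ of the form (13) for each pair $m\ge n$. The names are written in unary. By Lemma 5.1(a,b) and Proposition A.3, tractability follows once (14) can be decided in polynomial time. The cases $x=0$ and $\Delta=0$ are immediate, because the gauges vanish only at the origin. In the remaining case, (14) says that

$$\lambda x/\Delta\in Q_{\operatorname{sign}u}. \tag{17}$$

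*Proof of Theorem 2.2.* Clearly (a) implies (b). If (b) holds, Theorem 2.1 gives nondeterministic circuits of polynomial size for a coNP-complete language, and (c) follows.

Assume (c). By (15), the set of consistent programs belongs to coNP. So there is a polynomial-time verifier with advice that accepts some polynomial-length certificate for each consistent program, and accepts no certificate for any other program.

Read $a\in\{-1,1\}^m$ as a padded encoding of a program $\Omega$ in dimension $n$, together with a certificate. If the encoding is well formed and the verifier accepts, put $Q_a:=Q(\Omega)$. Otherwise put $Q_a:=\operatorname{conv}\{\pm e_i\}$. Define $K_{n,m}$ by (13) with $\lambda=1$.

To decide (17), we run the verifier and, if it accepts, apply Lemma 5.2(a). The format is therefore tractable.

By Lemma 5.2(b), each member $P_\pi$ of a tractable family occurs as some $Q_a$ with $m$ polynomial in $|\pi|$. The bound on its vertices allows us to choose $\Lambda$ with $\log_2\Lambda$ polynomial in $|\pi|$. Lemma 5.1(c) now gives an exact formulation of polynomial cost. Thus (c) implies (a). □

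*Proof of Theorem 2.3.* Read $a$ as a padded encoding of a program in dimension $n$, with no certificate. Put $Q_a:=Q(\Omega)$ whether or not the program is consistent, and put $Q_a:=\operatorname{conv}\{\pm e_i\}$ if the encoding is malformed. Define $K_{n,m}$ by (13) with

$$\lambda:=2^{-2^m}.$$

To decide (17), compute the positive rational number $\Delta/\|x\|_1$. If its denominator has fewer than $2^m$ bits, the number is at least $\lambda$. Then $\lambda\gamma_a(x)\le\lambda\|x\|_1\le\Delta$ for every $a$, and we accept.

Otherwise $2^m$ is bounded by a polynomial in the length of the query. The circuit has at most $m$ input bits, so we can list all its outputs, write down $\lambda$, and decide (17) by linear programming. All of this takes time polynomial in the length of the query. The format is therefore uniformly tractable.

Lemmas 5.2(b) and 5.1(c) give exact formulations of size $O(m)$ with

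$$\log_2C(F)\le2^m+\log_2(6m^2\Lambda),$$

where $m$ and $\log_2\Lambda$ are polynomial in $|\pi|$. □

## 6. Concluding remarks.

Unless the polynomial hierarchy collapses, no fixed tractable library of cones can replace the ground-set model through lifts of polynomial cost. Nor does this depend on having exponentially many ground-sets of each size. Given a format, choose for each $k$ one instance $\varphi$ whose formulations are most expensive. This yields a single sequence of polytopes that has polynomial-size optimization circuits and, under the same hypothesis, no formulations of polynomial cost in that format.

A stronger hypothesis gives a stronger bound. Suppose that, for some $\theta>0$, nondeterministic circuits for the unsatisfiable instances need size $2^{k^\theta}$ for infinitely many $k$. Then Theorem 2.1 forces cost $2^{n^{\Omega(1)}}$ for infinitely many $P_\varphi$. Polynomial-size formulations of these sets must have doubly exponential condition numbers. Under this hypothesis, Theorem 2.3 is optimal up to the polynomial in the top exponent.

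We have not determined the best approximation exponent. By John's theorem, an ellipsoid approximates every centrally symmetric convex body within a factor $\sqrt n$, so the exponent $1/6$ cannot be raised above $1/2$. For our particular ground-sets, it cannot be raised at all. Indeed, $|x_f^tz|\le R\lceil\sqrt p\,\rceil\le n^{1/6}T$ on $RB_0$, so

$$P_\varphi\subseteq U_\varphi\subseteq n^{1/6}P_\varphi$$

when $\varphi$ is unsatisfiable. Step 1 in the proof of Proposition 3.2 works for every $\varphi$, so Lemma 5.1 places all the sets $U_\varphi$ in one uniformly tractable format at polynomial cost.

It remains open whether some tractable format improves on the ellipsoid by a power of $n$ for all tractable symmetric polytopes. It is also open whether the hard ground-sets can be taken to be 0/1 polytopes or polymatroids.

## Appendix.

We state here the published results used above. The first collects the conic case of results in Freund and Ordóñez [12], which in that case go back to Renegar [21, 22].

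**Proposition A.1** ([12, Lemma 2.2; Theorems 3.1, 3.3, 4.2; Propositions 5.1, 5.3]). *Let $d=(A,b,c)$ be an instance of (1) with $C_X\ne\{0\}$.*

(a) *The distance to dual infeasibility is*

$$\rho_D(d)=\min_{\xi\in C_X,\ \|\xi\|=1}\max\{\operatorname{dist}(A\xi,C_Y),\ c^t\xi\}.$$

(b) *If $c=0$ and $\rho_D(d)>0$, every feasible $\xi$ satisfies $\|\xi\|\le\|b\|/\rho_D(d)$.*

(c) *If $\rho_P(d)>0$ and the optimal value $z$ is finite, there is a dual feasible $\eta$ with $b^t\eta=z$ and $\|\eta\|\le\max\{\|c\|,-z\}/\rho_P(d)$.*

**Proposition A.2** (Grötschel, Lovász, and Schrijver [15, §§6.2, 6.4, 6.5]). *Consider rational polytopes in $\mathbb R^n$, given with a bound on the encoding length of their vertices or of their defining inequalities.*

(a) *A bound of either kind yields a bound of the other kind that is polynomial in it and in $n$.*

(b) *Exact separation and exact linear optimization, with an optimal vertex as output, reduce to each other in oracle-polynomial time.*

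(c) *With either oracle, a rational point of the polytope can be written as a convex combination of at most $n+1$ vertices in oracle-polynomial time.*

**Proposition A.3** (a case of [15, Theorem 4.3.13]). *Suppose that a closed convex set is given by a weak membership oracle, together with the rational center and positive rational radius of a ball that it contains. Then its distance from a rational point can be approximated to within a given rational $\delta>0$ in oracle-polynomial time.*

To obtain this form, minimize the distance over the intersection of the set with a ball large enough to contain both the given ball and the nearest point.

**Proposition A.4** (Guruswami and Sudan [16], Koetter and Vardy [17]). *Let $D\ge1$ and $\mu:\mathbb F_q\times\mathbb F_q\to\mathbb Z_{\ge0}$. In deterministic time polynomial in $q$, $D$, and $\sum\mu$, one can list all polynomials $f$ over $\mathbb F_q$ of degree at most $D$ that satisfy*

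$$\sum_r\mu(r,f(r))>\Big(D\sum_{r,v}\mu(r,v)\big(\mu(r,v)+1\big)\Big)^{1/2}.$$

**Proposition A.5** (Frank and Tardos [11]). *Given $c\in\mathbb Q^n$ and a positive integer $N$ in binary, one can compute in polynomial time a vector $\bar c\in\mathbb Z^n$ with $\|\bar c\|_\infty\le2^{4n^3}N^{n(n+2)}$ that has the following property. For every $v\in\mathbb Z^n$ with $\|v\|_1\le N-1$, the numbers $c^tv$ and $\bar c^{\,t}v$ are both positive, both negative, or both zero.*

## References

[1] Abboud, A., A. Rubinstein, R. Williams. 2017. Distributed PCP theorems for hardness of approximation in P. *Proc. 58th IEEE FOCS*.

[2] Adleman, L. 1978. Two theorems on random polynomial time. *Proc. 19th IEEE FOCS*.

[3] Ahmadi, A. A., A. Olshevsky, P. A. Parrilo, J. N. Tsitsiklis. 2013. NP-hardness of deciding convexity of quartic polynomials and related problems. *Math. Programming* **137** 453–476.

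[4] Avis, D., H. R. Tiwary. 2014. A generalization of extension complexity that captures P. arXiv:1402.5950.

[5] Boneh, D., E. Boyle, H. Corrigan-Gibbs, N. Gilboa, Y. Ishai. 2019. Zero-knowledge proofs on secret-shared data via fully linear PCPs. *Proc. CRYPTO 2019*.

[6] Brown, A., K. Pashkovich, L. Tunçel. 2025. Normalizations of factorizations over convex cones and their effects on extension complexity. arXiv:2501.03025.

[7] Danezis, G., C. Fournet, J. Groth, M. Kohlweiss. 2014. Square span programs with applications to succinct NIZK arguments. *Proc. ASIACRYPT 2014*.

[8] Dobzinski, S., J. Vondrák. 2012. From query complexity to computational complexity. *Proc. 44th ACM STOC*.

[9] Fawzi, H., J. Gouveia, P. A. Parrilo, J. Saunderson, R. R. Thomas. 2022. Lifting for simplicity: Concise descriptions of convex sets. *SIAM Rev.* **64**(4). arXiv:2002.09788.

[10] Fiorini, S., S. Massar, M. K. Patra, H. R. Tiwary. 2013. Generalised probabilistic theories and conic extensions of polytopes. arXiv:1310.4125.

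[11] Frank, A., É. Tardos. 1987. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* **7**(1) 49–65.

[12] Freund, R. M., F. Ordóñez. 2005. On an extension of condition number theory to nonconic convex optimization. *Math. Oper. Res.* **30**(1) 173–194.

[13] Freund, R. M., J. R. Vera. 1999. Condition-based complexity of convex optimization in conic linear form via the ellipsoid algorithm. *SIAM J. Optim.* **10**(1) 155–176.

[14] Gouveia, J., P. A. Parrilo, R. R. Thomas. 2013. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* **38**(2) 248–264.

[15] Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

[16] Guruswami, V., M. Sudan. 1999. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inform. Theory* **45**(6) 1757–1767.

[17] Koetter, R., A. Vardy. 2003. Algebraic soft-decision decoding of Reed–Solomon codes. *IEEE Trans. Inform. Theory* **49**(11) 2809–2825.

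[18] OpenAI. 2026. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math.

[19] OpenAI. 2026. Hyperbolicity cones without semidefinite lifts. Preprint, github.com/openai/math.

[20] Ordóñez, F., R. M. Freund. 2003. Computational experience and the explanatory value of condition measures for linear optimization. *SIAM J. Optim.* **14**(2) 307–333.

[21] Renegar, J. 1994. Some perturbation theory for linear programming. *Math. Programming* **65**(1) 73–91.

[22] Renegar, J. 1995. Linear programming, complexity theory, and elementary functional analysis. *Math. Programming* **70**(3) 279–351.

[23] Rothvoss, T. 2017. The matching polytope has exponential extension complexity. *J. ACM* **64**(6) Article 41.

[24] Saunderson, J. 2020. Limitations on the expressive power of convex cones without long chains of faces. *SIAM J. Optim.* **30**(1). arXiv:1902.06401.

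[25] Schaefer, T. J. 1978. The complexity of satisfiability problems. *Proc. 10th ACM STOC* 216–226.

[26] Scheiderer, C. 2018. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.* **2**(1) 26–44.

[27] Virtual extended formulations from efficient optimization. 2026. Preprint, arXiv:2612.21167.

[28] Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* **43**(3) 441–466.

[29] Yap, C. K. 1983. Some consequences of non-uniform conditions on uniform classes. *Theoret. Comput. Sci.* **26**(3) 287–300.
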